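# Generalized ADMM with a Strongly Convex or Smooth Block: Tracking of the Unsplit Method and Acceleration under Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized alternating direction method of multipliers (ADMM) with relaxation parameter $r\in(-1,1)$ and a possibly indefinite proximal term, over the whole range $\tau>(3+r)/4$ of the proximal parameter. We assume either that the second block is strongly convex, or that the first block is smooth and has the identity as its coefficient. For every penalty, we prove that after a quantified transient the iterates remain close, for all time, to a trajectory of a method without splitting. That method is the exact augmented Lagrangian method in the first case and a primal proximal point method in the second. If the corresponding dual or primal objective also grows quadratically, with condition number $\kappa$, a suitably chosen constant penalty gives the last-iterate complexity $O((1+\sqrt\kappa)\log(1/\epsilon))$. No momentum, averaging or restart is used, and the minimizer need not be unique. Under global quadratic growth, a lower bound valid on each instance shows that the underlying halving time has the correct order.

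**Keywords.** Alternating direction method of multipliers, indefinite proximal term, augmented Lagrangian method, quadratic growth, acceleration.

## 1 Introduction

This paper concerns the separable convex program

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b\},\tag{1.1}$$

where $\theta_1,\theta_2$ are closed proper convex functions on Euclidean spaces. Set constraints are included in these functions. We assume that (1.1) has a KKT point and that the subproblems below are solvable. Put

$$\mathcal L_\beta(x,y,\lambda)=\theta_1(x)+\theta_2(y)-\lambda^T(Ax+By-b)+\tfrac\beta2\|Ax+By-b\|^2,\qquad \beta>0 .$$

The augmented Lagrangian method (ALM) minimizes $\mathcal L_\beta$ jointly in $(x,y)$ before each multiplier update. It is the proximal point method for the dual problem [19]. ADMM [12] replaces the joint minimization by one alternating pass. With relaxation [7] and a proximal term, the iteration becomes

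$$\begin{cases}
x^{k+1}\in\arg\min_x\mathcal L_\beta(x,y^k,\lambda^k),\\
\lambda^{k+\frac12}=\lambda^k-r\beta(Ax^{k+1}+By^k-b),\\
y^{k+1}=\arg\min_y\{\mathcal L_\beta(x^{k+1},y,\lambda^{k+\frac12})+\frac12\|y-y^k\|_{D_0}^2\},\\
\lambda^{k+1}=\lambda^{k+\frac12}-\beta(Ax^{k+1}+By^{k+1}-b).
\end{cases}\tag{1.2}$$

We take

$$D_0=\beta(S-B^TB),\quad S\succ0,\quad S\succeq\tau B^TB,\quad -1<r<1,\quad \tfrac{3+r}4<\tau<1.\tag{1.3}$$

If $B$ has full column rank, $S=B^TB$ gives the generalized ADMM without a proximal term. The choice $S=(\tau\rho/\beta)I$ with $\rho>\beta\|B^TB\|$ gives the linearized method IPG-ADMM of Jiang, Wu and Cai [16]. Extending the case $r=0$ of He, Ma and Yuan [14], they proved convergence and an ergodic $O(1/k)$ rate, and showed that $(3+r)/4$ cannot be lowered.

The purpose of a small proximal term is to limit the loss of speed caused by splitting and linearization. The ergodic rate does not say how large this loss is. We estimate it under either of the following assumptions, with $L>0$.

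- **(D)** The function $\theta_2-\frac1{2L}\|\cdot\|_S^2$ is convex.
- **(P)** $A=I$, and $\theta_1$ has an $L$-Lipschitz gradient.

The two test problems of [16], total variation denoising and LASSO, satisfy (D) and (P), respectively. Let $\Psi$ be the dual objective under (D) and the primal objective under (P). In both cases $\Psi$ is the sum of a smooth and a nonsmooth convex function. If $\Psi$ grows quadratically with constant $\mu\le L$, restarted or inertial gradient methods minimize it in $O(\sqrt{L/\mu}\,\log(1/\epsilon))$ iterations [2, 17].

For ADMM and primal-dual methods with constant parameters, square-root rates are known when one term of $\Psi$ is strongly convex [5, 6, 13], and for quadratic consensus problems [10]. These results exclude LASSO with more features than observations, and total variation denoising of images. Error bounds give linear convergence for such problems [24], but the usual subregularity argument can lose a square in the rate; see [9, Section 5]. Fercoq [9] obtains finer estimates from a smoothed gap, treats strongly convex objectives under affine constraints, and gains further by averaging and restarts. For linear programs, restarts provably improve the order of the complexity [1].

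The relation of ADMM to unsplit methods has been studied for small steps. Hong and Luo [15] analyze it as an inexact dual ascent with a sufficiently small dual step. The papers [11, 23] derive continuous limits as the effective step tends to zero. For ordinary parameters, Eckstein and Yao [8] caution against regarding ADMM as an approximate ALM.

To state our contributions, let $\gamma=\beta$ under (D) and $\gamma=1/\beta$ under (P). All constants depend only on $r$ and $\tau$.

1. From any iteration $k\ge m:=\lceil\gamma L\rceil$ onward, (1.2) follows an exact proximal point trajectory of $\Psi$ for all time. The error, relative to the initial distance to the solution set, is $O(\sqrt{m/k})$, with a logarithmic factor if $r\ne0$. Under (D), the trajectory is that of ALM with penalty $(1+r)\beta$. No growth condition is needed (Theorem 4.1).
2. If $\Psi$ grows quadratically on a specified sublevel set, the distance to the solution set is halved every $O(1+\gamma L+1/(\gamma\mu))$ iterations. Thus the constant choice $\gamma=(L\mu)^{-1/2}$ gives the accelerated rate (Theorem 4.2).
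3. On every instance, halving the distance from all starting points takes at least $c(1+1/(\gamma\mu_*))$ iterations, where $\mu_*$ is the best global growth constant. This matches the upper bound whenever $\gamma\le(L\mu_*)^{-1/2}$ (Theorem 5.1).

The accelerated regime has $\gamma L\approx\sqrt{L/\mu}$, so small-step arguments do not reach it. The main tool is Lemma 3.3, which shows that damping in one variable prevents the other from circling around the solution set. It does not require the iteration to be nonexpansive, which is why it covers indefinite proximal terms.

Section 2 fixes the notation, and Section 3 proves the estimates for (1.2). Section 4 contains the tracking theorem and the rate. Lower bounds are given in Section 5, applications in Section 6, and conclusions in Section 7.

## 2 Preliminaries

### 2.1 Basic properties and definitions

For a symmetric matrix $M$ we write $\|u\|_M^2=u^TMu$, even if $M$ is indefinite. The letters $c,C$ denote positive constants that depend only on $(r,\tau)$ and may change from line to line.

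**Lemma 2.1.** *Let $f$ be closed and convex with $f\ge0=f(0)$. Then $f^*\ge0=f^*(0)$, and*

$$\|u-\operatorname{prox}_fu\|^2\le f(u),\qquad \|\operatorname{prox}_fu\|^2\le f^*(u).\tag{2.1}$$

*If $f$ is also $1/m$-strongly convex, then $f^*$ is finite and differentiable, $\nabla f^*$ is $1/m$-cocoercive, and*

$$\|a\|^2\le2mf(a),\qquad\|\nabla f^*(u)\|^2\le2mf^*(u).\tag{2.2}$$

*Proof.* The first claim follows from the definition of $f^*$. The subgradient inequality at $\operatorname{prox}_fu$ gives the first bound in (2.1). Applying it to $f^*$ and using Moreau's identity gives the second. Differentiability, cocoercivity and the first bound in (2.2) are standard consequences of strong convexity. The last bound follows from the descent lemma for $f^*$ at $u-\nabla f^*(u)/m$. ∎

### 2.2 Saddle point characterization of (1.1)

For $v=(y,\lambda)$ define

$$h(\lambda)=\theta_1^*(A^T\lambda)-b^T\lambda,\qquad\Theta(v)=\theta_2(y)+h(\lambda),\qquad Jv=(-B^T\lambda,By).$$

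Eliminating $x$ from the Lagrangian gives $\theta_2(y)-\lambda^TBy-h(\lambda)$. Its saddle points form the nonempty closed convex set

$$\mathcal V^*=\{v\mid0\in\partial\Theta(v)+Jv\}.$$

Under (D) the function $\theta_2$ is strongly convex, and under (P) the function $h$ is. We call the corresponding variable $a$ and the other one $z$, and also write $v=(a,z)$.

| Case | $a$ | $z$ | $\gamma$ | $\Psi(z)$, up to a constant |
|---|---|---|---|---|
| (D) | $y$ | $\lambda$ | $\beta$ | $h(\lambda)+\theta_2^*(B^T\lambda)$ |
| (P) | $\lambda$ | $y$ | $1/\beta$ | $\theta_2(y)+\theta_1(b-By)$ |

The constant is chosen so that $\min\Psi=0$. Then $\mathcal V^*=\{a^*\}\times Z^*$, where $Z^*=\arg\min\Psi$. With $|y|=\|y\|_S$ and $|\lambda|=\|\lambda\|$, put

$$\|v\|_\beta^2=\beta|y|^2+\frac{|\lambda|^2}\beta=\gamma|a|^2+\frac{|z|^2}\gamma,\qquad R=\operatorname{dist}_\beta(v^0,\mathcal V^*),\qquad m=\lceil\gamma L\rceil .$$

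*Quadratic growth* with constant $\mu>0$ on a set means that

$$\Psi(z)\ge\frac\mu2\min_{z^*\in Z^*}|z-z^*|^2\tag{2.3}$$

for all $z$ in that set.

As in [16], we use the matrix

$$H=\begin{pmatrix}\beta S-\frac r{1+r}\beta B^TB&-\frac r{1+r}B^T\\[2pt]-\frac r{1+r}B&\frac1{(1+r)\beta}I\end{pmatrix}.$$

It satisfies

$$\|v\|_H^2=\beta\|y\|_S^2-r\beta\|By\|^2+\frac{\|\lambda-r\beta By\|^2}{(1+r)\beta}.$$

Since $r<\tau$, it follows from (1.3) that $c\|v\|_\beta\le\|v\|_H\le C\|v\|_\beta$.

Let $H_z$ be the diagonal block of $H$ belonging to $z$. The *unsplit method* is the iteration of

$$\mathcal P(z)=\arg\min_u\{\Psi(u)+\tfrac12\|u-z\|_{H_z}^2\}.\tag{2.4}$$

Under (D), $\mathcal P$ is the multiplier update of the exact ALM with penalty $(1+r)\beta$. Under (P), it is a proximal step on the whole primal objective, in the metric that also appears in the continuous limit of [23].

## 3 Indefinite proximal generalized ADMM

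All proofs use the variables $(\beta S)^{1/2}y$ and $\lambda/\sqrt\beta$, with $(A,B,b)$ replaced by $(\sqrt\beta A,BS^{-1/2},\sqrt\beta b)$. This change preserves (1.2) and all function values. We may therefore assume

$$\beta=1,\qquad S=I,\qquad\|B\|^2\le1/\tau<2 .$$

Now $\|\cdot\|_\beta$ is the Euclidean norm, the $a$-part of $\Theta$ is $1/m$-strongly convex, and the growth constant in (2.3) becomes $\gamma\mu$.

### 3.1 A prediction-correction interpretation

For $k\ge1$ define

$$p^k=\lambda^{k-1}-(Ax^k+By^{k-1}-b),\qquad\tilde v^k=(y^k,p^k),$$

$$d^k=y^k-y^{k-1},\qquad s^k=p^k-\lambda^{k-1},\qquad\delta_k^2=\|d^k\|^2+\|s^k\|^2 .$$

The point $\tilde v^k$ is the predictor of [16], with its index shifted by one. The two lemmas of this subsection are versions of the estimates in [16, Section 3]. We prove them in the form needed here.

**Lemma 3.1.** *The scheme (1.2) satisfies*

$$\begin{aligned}p^k&=\operatorname{prox}_h(\lambda^{k-1}-By^{k-1}),\\ y^k&=\operatorname{prox}_{\theta_2}\big(y^{k-1}+B^T(p^k+rs^k)\big),\\ \lambda^k&=\lambda^{k-1}+(1+r)s^k-Bd^k.\end{aligned}\tag{3.1}$$

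*In particular, $\|\tilde v^k-v^k\|+\|\tilde v^k-v^{k-1}\|\le C\delta_k$. Moreover, some $\omega^k\in\partial\Theta(\tilde v^k)$ satisfies*

$$\omega^k+J\tilde v^k=H(v^{k-1}-v^k).\tag{3.2}$$

*Proof.* Adding the two multiplier updates gives the last line of (3.1). The $x$-subproblem gives $A^Tp^k\in\partial\theta_1(x^k)$, so

$$-s^k-By^{k-1}=Ax^k-b\in\partial h(p^k).$$

The $y$-subproblem gives

$$B^T\lambda^k-D_0d^k=B^T(p^k+rs^k)-d^k\in\partial\theta_2(y^k).\tag{3.3}$$

These inclusions are the first two lines of (3.1). Let $\omega^k$ consist of the two displayed subgradients. Both sides of (3.2) then equal $(rB^Ts^k-d^k,\;Bd^k-s^k)$. ∎

Let $E=(D_0^2)^{1/2}$ and $\nu=\frac{1-r}{1+r}$. For $k\ge1$ put

$$V_k(v)=\|v^k-v\|_H^2+\tfrac\nu2\|d^k\|_E^2 .$$

**Lemma 3.2.** *For every $v$ and every $k\ge2$,*

$$V_k(v)+c\,\delta_k^2+2\langle\tilde v^k-v,\omega^k+J\tilde v^k\rangle\le V_{k-1}(v).\tag{3.4}$$

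*If $v^*\in\mathcal V^*$, then $V_k(v^*)$ is nonincreasing and $V_1(v^*)+\delta_1^2\le C\|v^0-v^*\|^2$.*

*Proof.* Expanding the squares and using (3.1) and (3.2) gives

$$\|v^{k-1}-v\|_H^2-\|v^k-v\|_H^2=2\langle\tilde v^k-v,\omega^k+J\tilde v^k\rangle+G_k,$$

where $G_k=\|d^k\|_{D_0}^2+(1-r)\|s^k\|^2$. Monotonicity of $\partial\theta_2$, applied to (3.3) at $k$ and $k-1$, yields

$$0\le(1+r)\langle s^k,Bd^k\rangle-\|d^k\|^2+\langle D_0d^{k-1},d^k\rangle .$$

The last term is at most $\frac12\|d^{k-1}\|_E^2+\frac12\|d^k\|_E^2$. Subtracting $\nu$ times the resulting nonnegative expression from $G_k$, we obtain

$$G_k\ge\tfrac\nu2\big(\|d^k\|_E^2-\|d^{k-1}\|_E^2\big)+(1-r)\|s^k-\tfrac12Bd^k\|^2+\|d^k\|^2_{\phi(B^TB)},$$

where

$$\phi(t)=1-t+\nu(1-|1-t|)-\tfrac{1-r}4t .$$

The function $\phi$ is concave, with $\phi(0)=1$ and $\phi(\frac4{3+r})=0$. Hence $\phi\ge1-\frac{3+r}{4\tau}>0$ on $[0,1/\tau]$. This proves (3.4).

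For $v=v^*$ the inner product in (3.4) is nonnegative, since $\partial\Theta+J$ is monotone. Finally, (3.1) expresses $v^1$ and $\tilde v^1$ as $C$-Lipschitz functions of $v^0$, and both equal $v^*$ when $v^0=v^*$. This gives the last bound. ∎

### 3.2 Basic properties

Let $v^*$ be the point of $\mathcal V^*$ nearest to $v^0$, and move the origin to $v^*$. Replace $\Theta$ by $\Theta(v^*+\cdot)-\Theta(v^*)+\langle Jv^*,\cdot\rangle$, and $\omega^k$ by $\omega^k+Jv^*$. The relations (3.1), (3.2) and (3.4) are preserved. We now have

$$\Theta(v)=f(a)+g(z),\qquad J(a,z)=(-K^Tz,Ka),\qquad\Psi(z)=g(z)+f^*(K^Tz).$$

Here $K=B$ under (D) and $K=-B^T$ under (P). The functions $f,g$ are nonnegative and vanish at $0$, and $f$ is $1/m$-strongly convex. By (2.2), the map $\pi(z)=\nabla f^*(K^Tz)$ satisfies

$$\|\pi(z)\|^2\le2m\Psi(z).\tag{3.5}$$

Write $v^k=(a^k,z^k)$, $\tilde v^k=(\tilde a^k,\tilde z^k)$ and $\omega^k=(\xi^k,\zeta^k)$. Define

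$$e_k=\delta_k^2+\langle\tilde v^k,\omega^k\rangle=\delta_k^2+f(\tilde a^k)+f^*(\xi^k)+g(\tilde z^k)+g^*(\zeta^k).$$

All five terms are nonnegative. Lemma 3.2 with $v=0$, together with (2.2), gives

$$\|v^k\|\le CR,\qquad\delta_1^2+\sum_{k\ge2}e_k\le CR^2,\qquad\|\tilde a^k\|^2\le2me_k.\tag{3.6}$$

Since $J$ is skew-symmetric, convexity gives, for every $v=(a,z)$,

$$\begin{aligned}\langle\tilde v^k-v,\omega^k+J\tilde v^k\rangle\ge{}&f(\tilde a^k)+g(\tilde z^k)-f(a)-g(z)\\&+\langle a,K^T\tilde z^k\rangle-\langle\tilde a^k,K^Tz\rangle.\end{aligned}\tag{3.7}$$

For $k\ge1$ set

$$F_k=\sum_{l=1}^m\|v^{k+l}-v^k\|^2,\qquad\mathcal E_k=\sum_{j=k+1}^{k+m+1}e_j .$$

By (3.6), $\sum_k\mathcal E_k\le CmR^2$. Summability of $\delta_k^2$ alone would give $\sum_kF_k\le Cm^3R^2$. The next lemma gains a factor $m$, and this gain is the source of the acceleration.

**Lemma 3.3.** *Under (1.3) and either (D) or (P),*

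$$\sum_{k\ge1}F_k\le Cm^2R^2,\qquad\sum_{k\ge1}\|v^{k+m}-v^k\|^2\le CmR^2.\tag{3.8}$$

*Proof.* Fix $k\ge1$, put $n=k+m+1$, and let $k+1\le j\le n$. We use the test point $w^j=(0,\tilde z^j)$. The $a$-component of (3.2) reads

$$K^T\tilde z^j=\xi^j+[H(v^j-v^{j-1})]_a .$$

Insert this in (3.7), taken at index $i$ with $v=w^j$. Since $\langle\tilde a^i,\xi^j\rangle\le f(\tilde a^i)+f^*(\xi^j)$, we get

$$\langle\tilde v^i-w^j,\omega^i+J\tilde v^i\rangle\ge-e_j-\langle\tilde a^i,[H(v^j-v^{j-1})]_a\rangle .$$

Summing (3.4) over $i=j+1,\dots,n$ therefore gives

$$V_n(w^j)\le V_j(w^j)+2me_j+2\sum_{i=j+1}^n\langle\tilde a^i,[H(v^j-v^{j-1})]_a\rangle.\tag{3.9}$$

We also have

$$V_j(w^j)\le C(\|\tilde a^j\|^2+\delta_j^2)\le Cme_j,\qquad\|v^n-v^j\|^2\le C\big(V_n(w^j)+V_j(w^j)\big).$$

Now sum (3.9) over $j$. The double sum telescopes in $j$ and equals

$$\sum_{i=k+2}^n\langle\tilde a^i,[H(v^{i-1}-v^k)]_a\rangle .$$

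By (3.6) and the Cauchy–Schwarz inequality, this is at most $C\sqrt{m\mathcal E_kF_k}$. Consequently,

$$\sum_{l=1}^m\|v^{k+m+1}-v^{k+m+1-l}\|^2\le Cm\mathcal E_k+C\sqrt{m\mathcal E_kF_k}.\tag{3.10}$$

Let $X_N=\sum_{k=1}^NF_k$, and sum (3.10) over $1\le k\le N$. The left side contains every term $\|v^{i+l}-v^i\|^2$ of $X_N$ with $i>m$. There are at most $m^2$ other terms in $X_N$, each bounded by $CR^2$. Another application of the Cauchy–Schwarz inequality gives

$$X_N\le Cm^2R^2+CmR\sqrt{X_N}.$$

This proves the first bound in (3.8). For the second, sum over $k$ the inequality

$$\|v^{k+m}-v^k\|^2\le\frac2m\sum_{l=1}^m\big(\|v^{k+l}-v^k\|^2+\|v^{k+m}-v^{k+l}\|^2\big).\qquad∎$$

Testing an energy inequality at earlier iterates is familiar from subgradient methods [21]. The Fenchel–Young step is the Brezis–Haraux property of subdifferentials [4]. The transfer of damping from one variable to another is in the spirit of hypocoercivity [22].

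**Lemma 3.4.** *Under the same assumptions, for every $k\ge1$ there are an index $k_0\in\{1,\dots,k\}$ and a point $q$ with*

$$V_{k_0}(0,q)+m\Psi(q)\le CmR^2/k.\tag{3.11}$$

*Proof.* For $i\ge1$ let $q_i=\frac1m\sum_{l=1}^m\tilde z^{i+l}$. This point lies in $\operatorname{dom}g=\operatorname{dom}\Psi$. Sum (3.7) over the indices $i+1,\dots,i+m$ with $v=(\pi(q_i),0)$. By convexity of $g$ and the definition of $\pi$, the right side is at least $m\Psi(q_i)$. By (3.2), the left side equals

$$\sum_{l=1}^m\langle\tilde v^{i+l},\omega^{i+l}\rangle-\langle v,H(v^i-v^{i+m})\rangle .$$

Thus $m\Psi(q_i)\le\mathcal E_i+C\|\pi(q_i)\|\,\|v^{i+m}-v^i\|$. By (3.5) and Young's inequality,

$$m\Psi(q_i)\le C\big(\mathcal E_i+\|v^{i+m}-v^i\|^2\big).$$

Next,

$$\|v^i-(0,\tilde z^{i+l})\|\le\|v^i-v^{i+l}\|+C\delta_{i+l}+\|\tilde a^{i+l}\|.$$

Squaring and averaging over $l$ gives $V_i(0,q_i)\le C(F_i/m+\mathcal E_i+\delta_i^2)$. By (3.6) and (3.8),

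$$\sum_{i\ge1}\big(V_i(0,q_i)+m\Psi(q_i)\big)\le CmR^2 .$$

The smallest of the first $k$ terms satisfies (3.11). ∎

## 4 Convergence analysis

### 4.1 Tracking of the unsplit method

**Theorem 4.1.** *Assume (1.3) and either (D) or (P). Let $v^k=(a^k,z^k)$ be generated by (1.2), with any $\beta>0$ and any $v^0$. Then, for every $k\ge m$,*

$$\sup_{j\ge0}\big\|v^{k+j}-\big(a^*,\mathcal P^j(z^k)\big)\big\|_\beta^2\le CR^2\,\frac mk\Big(1+r^2\log\frac km\Big).\tag{4.1}$$

*Proof.* We use the coordinates of Section 3.2. Put $\varepsilon^2=mR^2/k$, so that $\varepsilon\le R$, and take $k_0$ and $q$ from Lemma 3.4.

*Step 1: a comparison trajectory.* Define

$$u^0=\arg\min_u\{m\Psi(u)+\tfrac12\|u-q\|_{H_z}^2\},\qquad u^j=\mathcal P(u^{j-1})\quad(j\ge1).$$

Let $\eta^0=(q-u^0)/m$ and $\eta^j=u^{j-1}-u^j$ for $j\ge1$. Then $H_z\eta^j\in\partial\Psi(u^j)$ for all $j\ge0$. Put $\sigma_j=\|\eta^j\|_{H_z}$ and $\pi^j=\pi(u^j)$. Comparing $u^0$ with $q$ in the minimization and using (3.11) gives

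$$m\Psi(u^0)+m^2\sigma_0^2\le C\varepsilon^2,\qquad\|u^0\|\le CR.\tag{4.2}$$

For $j\ge1$, the subgradient inequality at $u^j$ gives

$$\sigma_j^2\le\Psi(u^{j-1})-\Psi(u^j),\qquad2\Psi(u^j)\le\|u^{j-1}\|_{H_z}^2-\|u^j\|_{H_z}^2 .$$

Hence

$$\sum_{j\ge1}\sigma_j^2\le\frac{CR^2}k,\qquad\sum_{j\ge1}j\sigma_j^2\le\sum_{j\ge0}\Psi(u^j)\le CR^2.\tag{4.3}$$

Since $\partial\Psi=\partial g+K\pi$ and $\nabla f^*$ is cocoercive,

$$\frac1m\|\pi^j-\pi^{j-1}\|^2\le\langle-\eta^j,H_z(\eta^j-\eta^{j-1})\rangle\le\frac12(\sigma_{j-1}^2-\sigma_j^2).\tag{4.4}$$

Let $t^j=(\pi^j,u^j)$ and $\Delta^j=t^j-t^{j-1}$. By (4.2)–(4.4),

$$m\sum_{j\ge1}\|\Delta^j\|^2\le C\varepsilon^2.\tag{4.5}$$

We also need the length $\Lambda=\sum_{j\ge1}\|\pi^j-\pi^{j-1}\|$. The weights $\chi_j=(m+j)(1+j/k)$ satisfy

$$\chi_1\le4m,\qquad\chi_{j+1}-\chi_j\le3+\frac{2j}k,\qquad\sum_{j\ge1}\frac1{\chi_j}\le2+\log\frac km .$$

Summation by parts in (4.4), with (4.2) and (4.3), gives $\sum_j\chi_j\|\pi^j-\pi^{j-1}\|^2\le C\varepsilon^2$. Therefore

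$$\Lambda^2\le C\varepsilon^2\big(1+\log(k/m)\big).\tag{4.6}$$

*Step 2: comparison with the iterates.* Let $W_j=V_{k_0+j}(t^j)$. By (3.5), (3.11) and (4.2), $W_0\le C\varepsilon^2$.

Fix $j\ge1$ and write $i=k_0+j$. We have $(0,H_z\eta^j)\in(\partial\Theta+J)(t^j)$. Monotonicity and the strong convexity of $f$ imply

$$\langle\tilde v^i-t^j,\omega^i+J\tilde v^i\rangle\ge\frac1m\|\tilde a^i-\pi^j\|^2+\langle\tilde z^i-u^j,H_z\eta^j\rangle.\tag{4.7}$$

The off-diagonal blocks of $H$ have norm at most $C|r|$. Since the $z$-component of $\Delta^j$ is $-\eta^j$,

$$\begin{aligned}V_{i-1}(t^j)-W_{j-1}&=-2\langle v^{i-1}-t^j,H\Delta^j\rangle-\|\Delta^j\|_H^2\\&\le2\langle\tilde z^i-u^j,H_z\eta^j\rangle+C\big(\delta_i+\|\tilde a^i-\pi^j\|\big)\|\Delta^j\|\\&\quad+C|r|\,\|\tilde z^i-u^j\|\,\|\pi^j-\pi^{j-1}\|.\end{aligned}\tag{4.8}$$

Insert (4.7) and (4.8) in (3.4) with $v=t^j$. The terms containing $H_z\eta^j$ cancel. Use $\|\tilde z^i-u^j\|\le C(\sqrt{W_j}+\delta_i)$, and absorb $\delta_i$ and $\|\tilde a^i-\pi^j\|$ by Young's inequality. The result is

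$$W_j\le W_{j-1}+Cm\|\Delta^j\|^2+C|r|\sqrt{W_j}\,\|\pi^j-\pi^{j-1}\| .$$

By (4.5), $M_n=\max_{j\le n}W_j$ satisfies $M_n\le C\varepsilon^2+C|r|\Lambda\sqrt{M_n}$. With (4.6), this gives

$$\sup_{j\ge0}\|v^{k_0+j}-t^j\|^2\le C\varepsilon^2\big(1+r^2\log(k/m)\big).\tag{4.9}$$

*Step 3: change of the starting point.* By (3.5), $\|\pi^j\|^2\le2m\Psi(u^0)\le C\varepsilon^2$. The map $\mathcal P$ is nonexpansive in the $H_z$-norm, so

$$\|\mathcal P^j(z^k)-u^{k-k_0+j}\|\le C\|z^k-u^{k-k_0}\| .$$

These two bounds and (4.9) prove (4.1). ∎

### 4.2 Convergence rate

**Theorem 4.2.** *Assume (1.3) and either (D) or (P).*

*(i) Suppose that (2.3) holds on $\{\Psi\le R^2/m\}$. Then there is a positive integer*

$$T\le C\Big(1+\gamma L+\frac1{\gamma\mu}\Big)\tag{4.10}$$

*such that $\operatorname{dist}_\beta(v^k,\mathcal V^*)\le2^{-\lfloor k/T\rfloor}R$ for all $k\ge T$.*

*(ii) Suppose that (2.3) holds on $\{\Psi\le2\Psi(z^0)+|a^0-a^*|^2/L\}$, a set that does not depend on $\beta$. Choose $\beta$ so that $\gamma=(L\mu)^{-1/2}$. Then, for $0<\epsilon\le\frac12$,*

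$$\operatorname{dist}_\beta(v^k,\mathcal V^*)\le\epsilon R\qquad\text{whenever}\qquad k\ge C\Big(1+\sqrt{L/\mu}\Big)\log\frac1\epsilon.\tag{4.11}$$

*Proof.* (i) Take $k_0$ and $q$ from Lemma 3.4. If $k\ge Cm$ with $C$ large enough, then $\Psi(q)\le R^2/m$. By the growth condition, some $z^*\in Z^*$ satisfies

$$\|q-z^*\|^2\le\frac{2\Psi(q)}{\gamma\mu}\le\frac{CR^2}{\gamma\mu k}.$$

Since $(0,z^*)\in\mathcal V^*$, Lemma 3.2 and (3.11) give

$$\operatorname{dist}^2(v^k,\mathcal V^*)\le CV_k(0,z^*)\le CV_{k_0}(0,z^*)\le\frac{CR^2}k\Big(m+\frac1{\gamma\mu}\Big).$$

Thus the distance is at most $R/2$ for all $k\ge T$, where $T$ satisfies (4.10) and does not depend on $v^0$.

By (3.1), the future iterates depend only on the current $v^k$. We may therefore repeat the argument with $v^T,v^{2T},\dots$ as initial points. The required sublevel set only shrinks, and the claim follows.

(ii) If $\Psi(z^0)=\infty$, the growth condition is global and (i) applies. Otherwise it holds at $z^0$, and

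$$\frac{R^2}m\le\frac{R^2}{\gamma L}=\frac{|a^0-a^*|^2}L+\mu\min_{z^*\in Z^*}|z^0-z^*|^2\le\frac{|a^0-a^*|^2}L+2\Psi(z^0).$$

So (i) applies again. In both cases $\gamma L=1/(\gamma\mu)=\sqrt{L/\mu}$, which gives (4.11). ∎

By Lemma 3.2, $\sup_j\|v^{k+j}-v^k\|_\beta\le C\operatorname{dist}_\beta(v^k,\mathcal V^*)$. Hence the sequence itself converges to a saddle point at the same rate.

## 5 Optimality of the bounds

Fix an instance and the parameters. Let $T_*$ be the least positive integer such that

$$\operatorname{dist}_\beta(v^k,\mathcal V^*)\le\tfrac12\operatorname{dist}_\beta(v^0,\mathcal V^*)\qquad\text{for all }v^0\text{ and all }k\ge T_* ,$$

with $T_*=\infty$ if there is none. Let $\mu_*\in[0,\infty]$ be the supremum of the numbers $\mu\ge0$ for which (2.3) holds everywhere.

**Theorem 5.1.** *Under (1.3) and either (D) or (P), every instance satisfies*

$$c\Big(1+\frac1{\gamma\mu_*}\Big)\le T_*\le C\Big(1+\gamma L+\frac1{\gamma\mu_*}\Big).\tag{5.1}$$

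*The two sides have the same order when $\gamma\le(L\mu_*)^{-1/2}$.*

*Proof.* The upper bound is Theorem 4.2(i). For the lower bound, suppose that $T_*<\infty$, and start from $v^0=(a^*,q)$ with $q\in\operatorname{dom}\Psi$. In the coordinates of Section 3.2, $v^0=(0,q)$ and $\|q\|=R=\operatorname{dist}(q,Z^*)$.

By (3.1), the first step is

$$\begin{aligned}\text{(D):}\quad&s^1=\operatorname{prox}_g(q)-q,&&d^1=\operatorname{prox}_f\big(K^Tq+(1+r)B^Ts^1\big),\\ \text{(P):}\quad&s^1=\operatorname{prox}_f(K^Tq),&&d^1=\operatorname{prox}_g\big(q+(1+r)B^Ts^1\big)-q.\end{aligned}$$

In both cases, (2.1) and the nonexpansiveness of proximal maps give $\delta_1^2\le C\Psi(q)$. Hence $V_1(v^0)\le C\Psi(q)$.

For $v=v^0$, the right side of (3.7) is at least $-\Psi(q)$. Summing (3.4) therefore gives

$$\tfrac14R^2\le\|v^{T_*}-v^0\|^2\le CV_{T_*}(v^0)\le CT_*\Psi(q).$$

As $q$ is arbitrary, $\gamma\mu_*\ge c/T_*$. Together with $T_*\ge1$, this proves (5.1). ∎

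*The term $\gamma L$ is necessary.* Take $A=I$, $b=0$, $\theta_1=0$ and $\theta_2=\frac1{2L}\|\cdot\|_S^2$. This instance satisfies (D) with $\mu_*=\infty$, and ALM finds the multiplier in one step. It also satisfies (P), with primal growth constant $1/L$. Applying Theorem 5.1 under (P) gives $T_*\ge c\beta L$.

Similarly, let $\theta_1=\frac L2\|\cdot\|^2$ and let $\theta_2$ be the indicator function of $\{0\}$. Then (P) holds with $\mu_*=\infty$, while Theorem 5.1 under (D) gives $T_*\ge cL/\beta$. These two examples also show that Theorem 4.1 needs a transient of order $m$.

*The square root is optimal for linearized methods.* Take $A=0$, $\theta_1=0$, $\theta_2=\frac12\|\cdot\|^2$ and $S=\|B\|^2I$. The dual objective is a quadratic with Hessian $BB^T$. Consider a method that starts at zero and uses linear combinations, proximal maps of $\theta_2$ and $h$, and products with $B$ and $B^T$. Its multipliers lie in the Krylov spaces generated by $BB^T$ and $b$. By the classical lower bound [18, Theorem 2.1.13], such methods need $\Omega(\sqrt{L/\mu}\,\log(1/\epsilon))$ products in the worst case, for large $L/\mu$ and unrestricted dimension. This is the order in (4.11).

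*The threshold for $\tau$ cannot be lowered.* For $0<\tau<(3+r)/4$, the scalar example of [16, Section 5], with $B=1$ and $S=\tau$, has an iteration matrix with an eigenvalue below $-1$. By continuity, this persists when a small positive multiple of $y^2$ is added to $\theta_2$. So the method can diverge under (D).

## 6 Applications

We apply the results to the two models of [16] and to two classical special cases. In Sections 6.1 and 6.2, $S=sI$ with $s$ comparable to $\|B\|^2$, and $B$ need not have full column rank. The symbol $\hat\mu$ denotes a growth constant in the Euclidean norm.

### 6.1 LASSO

The problem $\min_y\frac12\|By-b\|^2+\varrho\|y\|_1$ with $\varrho>0$ satisfies (P) with $L=1$. Its objective grows quadratically on each sublevel set [3]. Let $\hat\mu$ be the constant on the set in Theorem 4.2(ii), so that $\mu=\hat\mu/s$. With $\beta=\sqrt{\hat\mu/s}$, IPG-ADMM reaches relative accuracy $\epsilon$ in

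$$O\big((1+\|B\|/\sqrt{\hat\mu})\log(1/\epsilon)\big)$$

iterations. Neither uniqueness of the solution nor strict complementarity is required.

Theorem 4.1 also describes what the indefinite term gains. For $r=0$, the method follows the proximal point method with step $1/(\tau\rho)$, so the step is enlarged by the factor $1/\tau$. The data in [16, Table 1], for $r=\pm0.3$, show the same scaling, although our theorem does not predict those finite counts. There, $\tau=0.835$ and $\tau=0.685$ reduce the iteration counts by factors of about $0.82$ and $0.675$.

### 6.2 Total variation denoising

Let $D$ be the difference operator of any graph. The problem $\min_y\frac12\|y-y_{\rm obs}\|^2+\varrho\|Dy\|_1$, written with the constraint $x-Dy=0$, satisfies (D) with $L=s$. Its dual minimizes $\frac12\|y_{\rm obs}-D^T\lambda\|^2$ over a box. This function is not strongly convex if the graph has a cycle, but it has global quadratic growth [17]. The choice $\beta=(s\hat\mu)^{-1/2}$ gives the complexity

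$$O\big((1+\|D\|/\sqrt{\hat\mu})\log(1/\epsilon)\big).$$

Here the unsplit method is ALM with penalty $(1+r)\beta$. In contrast to LASSO, it does not depend on $\tau$. The proximal term enters (4.1) only through the transient and the tracking error.

### 6.3 Douglas–Rachford splitting and affine constraints

With $A=I$, $B=-I$, $b=0$ and $S=I$, the scheme (1.2) is relaxed Douglas–Rachford splitting for $\theta_1+\theta_2$. Suppose that $\theta_1$ is $L$-smooth and that the sum has quadratic growth as in Theorem 4.2(ii). Then the constant step $(L\mu)^{-1/2}$ gives (4.11), although neither function need be strongly convex.

Finally, consider $\min\{\theta_2(y)\mid By=b\}$, where $\theta_2$ is $\mu_2$-strongly convex and $L_2$-smooth. Take $S=\|B\|^2I$, and let $\sigma_+$ be the smallest positive singular value of $B$. Then (D) holds with $L=\|B\|^2/\mu_2$. Since $\theta_2^*$ is $1/L_2$-strongly convex, (2.3) holds globally with $\mu=\sigma_+^2/L_2$. The complexity is therefore

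$$O\Big(\frac{\|B\|}{\sigma_+}\sqrt{\frac{L_2}{\mu_2}}\,\log\frac1\epsilon\Big).$$

When $B^TB$ is a graph Laplacian, this is the optimal communication complexity of decentralized optimization, which is attained in [20] by applying Nesterov's method to the dual.

## 7 Conclusions

Under (D) or (P), and throughout the range $\tau>(3+r)/4$, the generalized ADMM follows an unsplit proximal point method after a transient of order $1+\gamma L$. Under quadratic growth, splitting and linearization add at most $O(\gamma L)$ to the order of the halving time. Balancing this cost against $1/(\gamma\mu)$ gives the accelerated rate with constant parameters.

The best penalty depends on $L$ and $\mu$, and our constants deteriorate as $\tau$ approaches the threshold or $|r|$ approaches one. We have not shown that the decay in $k$ or the logarithm in (4.1) is sharp.
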